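# How Far Ahead Must the Server See? Exact Label Balancing by Stopping Data Collection in Vehicular Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vehicular federated learning (FL), the data held by a vehicle depend on its route and on where it stops collecting. The Sense4FL framework of Ma *et al.* chooses the stopping blocks to bring the collected label distribution close to the regional one, and treats route uncertainty as given. We ask how much of the future routes the server must know to make the global divergence between these distributions *exactly zero*. For $S$ vehicles with Markov mobility, each collecting between $n$ and $\kappa n$ blocks, we prove that the critical lookahead is
$$\ell^\star=\max\left\{\frac{n}{S\ln S},\ \sqrt{\frac nS}\right\}$$
blocks. Well above it, an explicit algorithm attains zero divergence with probability tending to one. Well below it, every policy leaves a divergence of order at least $(nS)^{-1/2}$. In the critical window, we identify the limit of the optimal success probability as a Brownian hitting probability, and that of the rescaled optimal mean divergence as the value of a Brownian stopping problem. We also show that stopping tables fixed in advance, as in Sense4FL, cannot improve on the order $(nS)^{-1/2}$, even though they use each vehicle's entire route.

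## I. Introduction

Federated learning [2] lets vehicles train a perception model for a region without uploading their images. Its accuracy suffers when the label distribution of the training data differs from that of the region [3]. Ma *et al.* [1] observed that a vehicle's dataset is a prefix of its route, so the server can influence it by choosing where collection stops. Their convergence bound contains a *global divergence*, the earth mover's distance (EMD) between the pooled and regional label distributions. Their framework, Sense4FL, assigns a stopping block to each possible route of each vehicle at the start of a round.

However, it is not known how small stopping decisions can make this divergence, or what route information they need. To see why information matters, suppose that the fleet has recorded too many pedestrians. A vehicle about to enter a shopping street should stop, while one about to enter a freight corridor should continue. If the server cannot tell the two apart, continuing is a gamble. Complete itineraries remove the gamble, but they are private and often undecided. The next few blocks are much easier to obtain.

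Motivated by this, we study the data collection problem when the server sees $\ell$ blocks ahead. We make the following contributions.

- First, we determine the asymptotically optimal probability of zero divergence, and the optimal mean divergence, for all lookaheads $1\le\ell=o(n)$ and all fleet sizes (Theorem 1).
- Second, we deduce the threshold $\ell^\star$. For $1\ll S\ll n/\ln^2n$, the transition curve depends only on the number of classes and the deadline, and not on the street map (Corollary 1).
- Then, we show that route tables attain zero divergence with probability only $O(S^{-1/2})$, however well they are optimized (Theorem 2).
- Finally, we give a three-step algorithm that approaches the optimal probability (Theorem 3).

Section II reviews related work, and Section III sets up the model. Sections IV and V give the analysis and the algorithm. Section VI evaluates the limit, and Section VII concludes.

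## II. Related Work

Several works control the label distribution in FL. Zhao *et al.* [3] bounded the model error by the EMD. Zhang *et al.* [4] selected clients to reduce pooled class imbalance and proved the selection problem NP-hard. Ma *et al.* [1] added stopping blocks as decision variables and gave an approximation algorithm for a route-averaged objective. More recently, Jahani *et al.* [5] guided mobile clients using label histograms, and [6] scheduled sensing to reduce label deviation. These works do not determine the best attainable divergence as a function of route information.

The value of foresight has been studied in probability. Closest to our work, Bayraktar and Zhou [7] proved that stopping one real Brownian motion with foresight $\varepsilon$ gains $(1+o(1))\sqrt{2\varepsilon\ln(1/\varepsilon)}$ in expectation; see also Ernst *et al.* [8]. Our Lemma 1 adapts their threshold argument to vector sums along Markov chains. For short windows it follows the Erdős–Rényi law [9]. Spencer *et al.* [10] showed that a finite lookahead changes the delay scaling of a queue. Fiedler *et al.* [11] obtained a Brownian control limit for online vector balancing, where the decisions are signs.

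When all routes are known, zero divergence means that a sum of independent paths hits a point. Khoshnevisan *et al.* [12] and Asselah *et al.* [13] studied such hitting problems, and Lemma 2 uses the Fourier second-moment method familiar from that area. Those problems impose no information constraint.

Our main new steps are a converse valid for all coupled stopping policies of a fleet, and a matching construction that turns small gains in expectation into exact cancellation.

## III. The Lookahead Framework

### A. System Model

*1) Vehicular mobility:* Consider one FL round with $S$ vehicles and a finite set $\mathcal B$ of street blocks. Vehicle $v$ occupies block $b_v(t)$ in slot $t\ge0$. The routes are independent stationary Markov chains with transition matrix $P$ and stationary law $\pi$. A state may also encode a driving direction. When discussing one vehicle, we drop $v$ and write $\mathbb P_b,\mathbb E_b$ for a start at $b$.

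*2) Training data collection:* Block $b$ yields $Q_b>0$ objects with distribution $p_b$ over $C$ classes. We weight blocks by traffic, so the regional distribution is
$$p=\sum_b l_bp_b,\qquad l_b=\pi_bQ_b/\bar Q,\qquad \bar Q=\sum_b\pi_bQ_b .$$
Vehicle $v$ collects in slots $1,\dots,g_v$, where
$$n\le g_v\le N=\lfloor\kappa n\rfloor .$$
Here $n$ is a data quota and the constant $\kappa>1$ sets the deadline. All uploads succeed. Define
$$x_b=Q_b(p_b-p),\qquad X_v(t)=\sum_{s=1}^t x_{b_v(s)},\qquad \rho_v=\sum_{s=1}^{g_v}Q_{b_v(s)}.$$
Then $\sum_b\pi_bx_b=0$, and vehicle $v$ has label distribution $\hat p_v=p+X_v(g_v)/\rho_v$.

*3) Model aggregation:* Models are averaged with the usual weights $\rho_v/\rho$, where $\rho=\sum_v\rho_v$. The global divergence is
$$D=\Big\|\sum_v\frac{\rho_v}{\rho}\hat p_v-p\Big\|_1=\frac{\|R\|_1}{\rho},\qquad R=\sum_vX_v(g_v).\tag{1}$$
The objective in [1] averages the weights and distributions over routes inside the norm. We use their realized values, since training takes place on the routes actually driven.

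### B. Problem Formulation

Let $\mathcal F_t$ be generated by all positions up to slot $t$. A *policy with lookahead $\ell$* is a choice of $(g_v)$ satisfying
$$\{g_v\le t\}\in\mathcal F_{t+\ell}\qquad\text{for all }v,t.$$
We study $\max\mathbb P(D=0)$ and $\min\mathbb E D$ over these policies. Randomized policies are mixtures of them, so allowing randomization changes neither value.

*Remark 1.* The divergence $D$ matters for any fixed number of local steps. If the class losses are three times continuously differentiable, the local gradient updates of [1] from a given model produce a twice continuously differentiable function $\mathbf w(q)$ of the label distribution $q$. Taylor's formula at $p$ gives
$$\Big\|\sum_v\frac{\rho_v}{\rho}\mathbf w(\hat p_v)-\mathbf w(p)\Big\|=O\Big(D+\sum_v\frac{\rho_v}{\rho}\|\hat p_v-p\|_1^2\Big).$$
By (F1) in Appendix A, the last sum has mean $O(1/n)$ under every policy. For $S\ll n$, a global divergence of order $(nS)^{-1/2}$ is therefore the leading term of this bound.

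## IV. Divergence Analysis

The street model and $\kappa$ are fixed, while $n\to\infty$ and $S,\ell$ may depend on $n$. The letter $c$ denotes positive constants that do not depend on $n$. Let $H=\{x\in\mathbb R^C:\sum_ix^i=0\}$ and $d=C-1$.

**Assumption 1.** The matrix $P$ is irreducible and aperiodic. The entries of $P$, $Q_b$ and $p_b$ are rational, as they are when estimated from counts.

**Assumption 2.** We have $C\ge3$, and $\Sigma=\lim_t\operatorname{Cov}(X(t))/t$ is positive definite on $H$.

We give $H$ the inner product $\langle x,y\rangle=x^\top\Sigma^{-1}y$ and its norm $|\cdot|$. Let $W$ be a standard Brownian motion in this space. We write $\operatorname{dist}$ and $\operatorname{dist}_1$ for distances in $|\cdot|$ and $\|\cdot\|_1$.

Put $h=\sum_{j\ge1}P^jx$, and define
$$Y_v(t)=X_v(t+\ell)-X_v(t)+h(b_v(t+\ell)),$$
$$M_v(t)=X_v(t)+Y_v(t),\qquad Z(t)=\sum_vM_v(t).\tag{2}$$
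Thus $Y_v(t)$ is the future imbalance that the server predicts at slot $t$, and that stopping at $t$ avoids. Since $h=P(x+h)$, each $M_v(t)$ is a martingale for $(\mathcal F_{t+\ell})_t$.

Suppose $1\le\ell=o(n)$ and put $L=\ln(n/\ell)$. Let $I$ be the large deviation rate function of $X(t)/t$, recalled in Appendix A. Table I defines a scale $r$ and a set $K\subset H$. Every such sequence of lookaheads has a subsequence in one of its three regimes.

**Table I. The three lookahead regimes.**

| Regime | Condition | $r$ | $K$ |
|---|---|---|---|
| Long | $L/\ell\to0$ | $\sqrt{2\ell L}$ | closed unit ball |
| Short | $\ell\to\infty$, $L/\ell\to\alpha\in(0,\infty]$ | $\ell$ | closure of $\{I<\alpha\}$ |
| Fixed | $\ell$ constant | $\ell$ | convex hull of the possible values of $Y(0)/\ell$ |

**Theorem 1.** *Under Assumptions 1–2, suppose that one of these regimes holds and that $r\sqrt{S/n}\to\lambda\in[0,\infty]$. Interpret $\infty K$ as $H$. Then*
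$$\max\mathbb P(D=0)\ \longrightarrow\ \Psi:=\mathbb P\big(W_t\in\lambda K\text{ for some }t\in[1,\kappa]\big).\tag{3}$$
*The same limit holds for $\max\mathbb P(D\le\epsilon_n/\sqrt{nS})$ whenever $\epsilon_n\downarrow0$. Moreover,*
$$\sqrt{nS}\,\min\mathbb ED\ \longrightarrow\ \Phi:=\inf_\tau\mathbb E\,\frac{\operatorname{dist}_1(W_\tau,\lambda K)}{\bar Q\,\tau},\tag{4}$$
*where $\tau$ ranges over the stopping times of $W$ with values in $[1,\kappa]$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Let $n,S\to\infty$ and let $\ell\ge1$ be arbitrary. Then $\max\mathbb P(D=0)$ tends to $1$ if and only if $\ell/\ell^\star\to\infty$, and tends to $0$ if and only if $\ell/\ell^\star\to0$. If $S=o(n/\ln^2n)$ and $\ell\sim an/(2S\ln S)$ with $a\in(0,\infty)$, then*
$$\max\mathbb P(D=0)\longrightarrow\mathbb P\Big(\min_{1\le t\le\kappa}|W_t|^2\le a\Big).\tag{5}$$

*Proof.* We argue along subsequences. First suppose that $\ell=o(n)$, that one regime holds, and that $r\sqrt{S/n}$ and $\ell/\ell^\star$ converge in $[0,\infty]$. With $u=n/\ell\to\infty$, Table I gives
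$$Sr^2/n\asymp\min\{S\ell^2/n,\ (S\ln u)/u\}.$$
The quantities $(S\ln u)/u$ and $(S\ln S)/u$ both diverge if $u<S$, both vanish if $u>S\ln^2S$, and are asymptotically equal otherwise. Hence $\lambda$ is zero, finite and positive, or infinite exactly when $\lim\ell/\ell^\star$ is. In these three cases we have $\Psi=0$ (since $d\ge2$), $0<\Psi<1$, and $\Psi=1$, respectively.

If instead $\ell/n$ is bounded away from zero, then $\ell/\ell^\star\to\infty$. The smaller lookahead $\lceil\sqrt{n\ell^\star}\rceil$ already gives success probability tending to one.

Under the conditions of (5), the long regime holds and $L\sim\ln S$, so $\lambda^2=a$. ∎

Three observations follow.

**Observation 1.** A divergence of $o((nS)^{-1/2})$ is asymptotically no easier to attain than a divergence of exactly zero.

**Observation 2.** Fleet size substitutes for foresight. In the range of (5), the server needs a window of only about $1/(S\ln S)$ of the route length. When $S\gg n$, one block suffices.

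**Observation 3.** The limit (5) does not involve $P$, $Q_b$ or $p_b$. The street map affects the limiting success probability only when $\ell=O(\ln n)$.

## V. Algorithm Design

### A. Limitation of Route Tables

A *route table* makes $g_v$ a function of the initial positions of all vehicles and of the entire route of vehicle $v$. This is the form taken in our model by the decisions $g_{v,m}$ of [1], which are issued at the start of a round and indexed by the vehicle's own route.

**Theorem 2.** *There are constants $c,n_0$ such that, for all $n\ge n_0$, $S\ge1$ and $\epsilon\ge0$, every route table satisfies*
$$\mathbb P\big(D\le\epsilon/\sqrt{nS}\big)\le c\,(\epsilon+S^{-1/2}).$$

*Proof.* Condition on $\mathcal F_0$. The vectors $U_v=X_v(g_v)/\sqrt n$ are independent. By (F1), $\mathbb E|U_v|^3\le c_1^3$ for a constant $c_1$. Therefore
$$\mathbb E|U_v-\mathbb EU_v|^2\ge\min_b\inf_{|w|\le c_1}\mathbb E_b\min_{n\le t\le N}|X(t)/\sqrt n-w|^2 .$$
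The right side is bounded away from zero for large $n$. Otherwise, compactness, (F2) and Fatou's lemma would give a point that $W$ visits during $[1,\kappa]$ almost surely, which is impossible.

Hence some coordinate of $\sum_vU_v$ has variance at least $S/c$. By the Berry–Esseen theorem, its distribution function is within $cS^{-1/2}$ of a Gaussian one with the same mean and variance. The event in question confines this coordinate to an interval of length $c\epsilon\sqrt S$, and the bound follows. ∎

### B. An Asymptotically Optimal Algorithm

We work under the hypotheses of Theorem 1 and set $m=\lceil n/L^2\rceil$. In every regime, $\sqrt\ell\le r\le c\sqrt{\ell L}$ for large $n$. Consequently,
$$\ell=o(m),\qquad m=o(n),\qquad\text{and}\quad m=o(S\ell)\ \text{ if }\lambda>0.\tag{6}$$
The last relation holds because $\lambda>0$ gives $S\ell\ge n/(cL)$. In that case also $S\to\infty$.

The first lemma says that $rK$ is, to first order, the set of corrections that one vehicle can make. A *threshold rule* stops at the first $t\in[0,m]$ with $\langle u,Y(t)\rangle>ar$, for a given unit vector $u$ and level $a$. It stops at $m$ if there is no such $t$.

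**Lemma 1.** *The set $K$ is compact and convex, and $0$ is an interior point. Moreover:*

*(a) $\mathbb E\max_{0\le t\le N}\operatorname{dist}(Y(t)/r,K)\to0$.*

*(b) Fix $\epsilon\in(0,1)$. For all large $n$, every $b$ and every $y\in(1-\epsilon)K$, some random mixture $\sigma$ of threshold rules satisfies $\mathbb E_bY(\sigma)=ry$.*

*Proof.* See Appendix B. ∎

The second lemma removes a residual of size $\sqrt\ell$ with a bounded number of vehicles.

**Lemma 2.** *There are constants $A,c_0>0$ with the following property. For all large $\ell$, all $|z|\le\sqrt\ell$, and $C$ independent vehicles with arbitrary starting blocks,*
$$\mathbb P\Big(\min_{1\le t_1,\dots,t_C\le\ell}\Big|z+\sum_{j=1}^CX_j(t_j)\Big|\le A\Big)\ge c_0 .$$

*Proof.* See Appendix C. ∎

Fix $\epsilon\in(0,1)$. Designate $k=\lfloor\epsilon S\rfloor$ *reserve* vehicles, divided into three nearly equal parts. The other $S'=S-k$ are *steering* vehicles. Put $N'=N-m-3\ell$.

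*Step 1 (wait).* Let $T$ be the first $t\in[n,N']$ with $Z(t)\in(1-\epsilon)S'rK$. If there is none, set $T=\infty$ and stop every vehicle at $N$.

*Step 2 (steer).* Put $y=Z(T)/(S'r)$. From slot $T+\ell$, each steering vehicle independently runs the rule of Lemma 1(b) for its current block and this $y$. It stops at $g_v=T+\ell+\sigma_v$.

*Step 3 (finish).* At slot $T'=T+m+2\ell$, form the residual
$$z=\sum_{\text{steering}}X_v(g_v)+\sum_{\text{reserve}}X_v(T').$$
The server sees the next $\ell$ blocks of every reserve vehicle. It sets $g_v=T'+t_v$, with $t_v=0$ unless chosen otherwise below, and updates $z$ after each choice. In the fixed regime it skips (a) and (b).

- (a) Go through the first part while $|z|>\sqrt\ell$. Set $t_v=\ell$ whenever this shortens $z$ by at least $\sqrt\ell/2$.
- (b) Go through the second part in groups of $C$. Use the first group that has offsets in $[1,\ell]$ giving $|z|\le A$.
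- (c) Write $-z=\sum_b\nu_bx_b$ with integers $0\le\nu_b\le c(1+|z|)$. For each $b$, set $t_v=1$ for $\nu_b$ vehicles of the third part whose next block is $b$, if that many exist.

This policy has lookahead $\ell$ and satisfies $n\le g_v\le N$. The set $K$ and the means of the threshold rules do not depend on the realized routes. Steps 1 and 2 need at most one test per vehicle per slot, and Step 3 examines $O(S\ell^C)$ choices.

**Theorem 3.** *If $\lambda>0$, this policy satisfies*
$$\liminf_{n}\mathbb P(D=0)\ge\mathbb P\big(W_t\in(1-\epsilon)^2\lambda\operatorname{int}K\text{ for some }t\in[1,\kappa)\big).\tag{7}$$
*The right side tends to $\Psi$ as $\epsilon\downarrow0$.*

*Proof.* By Lemma 3 in Appendix A, $Z(\lfloor n\cdot\rfloor)/\sqrt{nS}\Rightarrow W$. Since $N'/n\to\kappa$, the right side of (7) is a lower bound for $\liminf\mathbb P(T<\infty)$.

By the cone condition [14], Brownian motion started on the boundary of a convex body enters its interior immediately. Also, $W_\kappa$ almost surely does not lie on that boundary. These facts give the limit as $\epsilon\downarrow0$. It remains to show that $\mathbb P(T<\infty,\ R\ne0)\to0$.

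*The residual after Step 2.* Condition on $\mathcal F_{T+\ell}$, with $T<\infty$. The summands of $z$ are then independent, and each has variance $O(m)$ by (F1). By optional stopping and Lemma 1(b), a steering vehicle contributes the mean $M_v(T)-ry$. A reserve vehicle contributes the mean
$$M_v(T)-(P^{m+\ell}h)(b_v(T+\ell))=M_v(T)+o(1),$$
because $\sum_b\pi_bh(b)=0$. The means sum to $Z(T)-S'ry+o(S)=o(S)$. By (6), uniformly in the conditioning,
$$\mathbb E|z|=o(S)+O(\sqrt{Sm})=o(S\sqrt\ell).\tag{8}$$

*Steps 3(a) and 3(b).* Here $\ell\to\infty$. The initial $z$ is determined by $\mathcal F_{T'}$ and the server's coins. Given these, the reserve windows are independent chains started at the blocks $b_v(T')$.

In (a), a vehicle succeeds if its window sum lies within $\sqrt\ell/2$ of $-\sqrt\ell\,z/|z|$. By the central limit theorem, this has conditional probability at least $1/c$, uniformly in the direction and the starting block. By (8), only $o_P(S)$ successes are needed among at least $\lfloor k/3\rfloor$ trials. Hence $|z|\le\sqrt\ell$ is reached with probability tending to one.

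In (b), the number of groups tends to infinity. Each succeeds independently with probability at least $c_0$, by Lemma 2. Hence $|z|\le A$ is reached with probability tending to one.

*Step 3(c).* In every regime we now have $|z|=o_P(S)$. The rational vectors $x_b$ generate a lattice containing $z$. Expanding $-z$ in a lattice basis, and each basis vector in the $x_b$, gives integer coefficients of size $O(|z|)$.

Since $\pi$ is rational, some multiple of $\pi$ is a positive integer vector. Adding it to the coefficients leaves the sum unchanged, because $\sum_b\pi_bx_b=0$. Adding it $O(1+|z|)$ times gives the required $\nu_b$, and $\nu_b=o_P(S)$.

Given $\mathcal F_{T+\ell}$, the blocks $b_v(T'+1)$ are independent and their laws tend to $\pi$. Thus $(\pi_b+o_P(1))k/3$ vehicles of the third part have next block $b$. With probability tending to one, enough are available for every $b$, and then $R=0$. ∎

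## VI. Numerical Evaluation

The limit (5) has closed forms at both extremes of the deadline. As $\kappa\downarrow1$, it tends to $\mathbb P(\chi^2_{C-1}\le a)$. As $\kappa\to\infty$ with $C\ge4$, the hitting formula for a ball [14] gives
$$\mathbb E\min\Big\{1,\Big(\frac{a}{|W_1|^2}\Big)^{d/2-1}\Big\}=\mathbb P(\chi_d^2\le a)+\frac{(a/2)^{d/2-1}e^{-a/2}}{\Gamma(d/2)}=\mathbb P(\chi^2_{C-3}\le a).$$
An arbitrarily generous deadline is therefore worth exactly two classes. Table II evaluates both extremes for the ten classes used in [1].

**Table II. Required $a$ in $\ell\sim an/(2S\ln S)$ for $C=10$.**

| Probability of zero divergence | $\kappa\downarrow1$ | $\kappa\to\infty$ |
|---|---|---|
| 0.50 | 8.34 | 6.35 |
| 0.90 | 14.68 | 12.02 |
| 0.99 | 21.67 | 18.48 |

These are limiting values, not simulation results. We prove no rate of convergence, so they should not be read as predictions for small fleets.

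## VII. Conclusion

We have determined how much route foresight is needed to eliminate the global divergence through stopping decisions alone. Under Markov mobility, the threshold is $\max\{n/(S\ln S),\sqrt{n/S}\}$ blocks, and the critical window is described by a single Brownian motion and a convex set. A short lookahead with feedback achieves what no route table can. Our analysis takes the fleet as given and assumes a common mobility law, a traffic-weighted target and reliable uploads. It does not cover selecting vehicles by the data they have already collected.

## Appendix

### A. Preliminaries

The variables
$$\xi(s)=x_{b(s)}+h(b(s))-h(b(s-1))$$
are bounded martingale differences, and $M(t)-M(t-1)=\xi(t+\ell)$. Their conditional covariance has the form $V(b(s-1))$, where $\sum_b\pi_bV(b)=\mathrm{Id}$ in our inner product. We use the following standard facts, which hold for every starting block.

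**(F1)** If $\sum_b\pi_bf(b)=0$, then
$$\mathbb P_b\Big(\max_{t\le j}\Big|\sum_{s=1}^tf(b(s))\Big|\ge a\Big)\le c\,e^{-a^2/(cj)}.$$
This is the maximal Azuma inequality, applied to the same martingale decomposition for $f$.

**(F2)** Consider uniformly bounded martingale difference arrays. If, for each $s$, the first $\lfloor js\rfloor$ conditional covariances sum to $js\,\mathrm{Id}+o_P(j)$, then the partial-sum processes divided by $\sqrt j$ converge weakly to $W$ [15, Thm. 7.1.4]. In particular, $X(\lfloor n\cdot\rfloor)/\sqrt n\Rightarrow W$.

**(F3)** Let $\varphi(\theta)$ be the logarithm of the Perron eigenvalue of $(P_{bb'}e^{\langle\theta,x_{b'}\rangle})$. It is smooth, with $\varphi(\theta)=|\theta|^2/2+O(|\theta|^3)$ near zero. For bounded $\theta$,
$$\ln\mathbb E_be^{\langle\theta,X(t)\rangle}=t\varphi(\theta)+O(1).$$
For some $\theta_0>0$, we also have $|\mathbb E_be^{i\langle\theta,X(t)\rangle}|\le ce^{-t|\theta|^2/4}$ whenever $|\theta|\le\theta_0$ [16], [17, §3.1].

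**(F4)** Suppose $a_n\to\infty$ and $a_n^{-1}\ln\mathbb Ee^{a_n\langle\theta,U_n\rangle}$ converges to a finite differentiable function of $\theta$. Then $U_n$ satisfies a large deviation principle with speed $a_n$. The rate is the Legendre transform of the limit and has compact level sets [17, Thm. 2.3.6]. In particular, $I$ is the Legendre transform of $\varphi$.

The next lemma shows that, under any policy, the fleet behaves like one Brownian motion run for the total collection time.

**Lemma 3.** *For any policies with lookahead $\ell=o(n)$, put $\tau_n=\sum_vg_v/(nS)$. There are martingales $W^n$ on $[0,\kappa]$, uniformly bounded in $L^2$, such that $W^n\Rightarrow W$, each $\tau_n$ is a stopping time for the filtration of the martingale $W^n$, and*
$$\frac{1}{\sqrt{nS}}\sum_vM_v(g_v)=W^n(\tau_n)+o_P(1),\qquad\frac{\rho}{nS}=\bar Q\tau_n+o_P(1).\tag{9}$$
*Also, $Z(\lfloor n\cdot\rfloor)/\sqrt{nS}\Rightarrow W$ on $[0,\kappa]$.*

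*Proof.* Starting from $\mathcal F_\ell$, go through the pairs $(t,v)$, $t\ge1$, in lexicographic order, revealing $b_v(t+\ell)$ at each. *Keep* a pair if $t\le g_v$ or $t>N$. Since $\{t\le g_v\}\in\mathcal F_{t+\ell-1}$, we know whether a pair is kept before it is revealed.

Let $\zeta_j=\xi_v(t+\ell)$ for the $j$th kept pair. Let $\mathcal G_j$ be the information available just before the $(j+1)$th kept pair. The $\zeta_j$ are bounded martingale differences for $(\mathcal G_j)$. The sum $\sum_vg_v$ is a stopping time, because it is at most $j$ exactly when the $(j+1)$th kept pair has $t>N$.

Among the first $j\le\kappa nS$ kept pairs, the slots of each vehicle form at most two intervals in $[1,2N]$. Hence the sum of the first $j$ conditional covariances differs from $j\,\mathrm{Id}$ by at most
$$4\sum_v\max_{t\le2N+\ell}\Big\|\sum_{s=1}^t\big(V(b_v(s-1))-\mathrm{Id}\big)\Big\|.$$
By (F1), this has mean $O(S\sqrt n)=o(nS)$. So (F2) applies to $W^n(s)=(nS)^{-1/2}\sum_{j\le nSs}\zeta_j$, with filtration $\mathcal G_{\lfloor nSs\rfloor}$.

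Now $\sum_vM_v(g_v)=Z(0)+\sqrt{nS}\,W^n(\tau_n)$. The $M_v(0)$ are independent and centered, so $\mathbb E|Z(0)|^2=O(S\ell)=o(nS)$. This proves the first relation in (9). The second follows from (F1) with $f=Q-\bar Q$. The policy $g_v\equiv N$ keeps every pair and gives the last claim. ∎

### B. Proof of Lemma 1

*Shape of $K$.* The long regime is immediate. In the short regime, $I$ is convex and is infinite outside the convex hull of the $x_b$. Since $\nabla\varphi$ is a local diffeomorphism at $0$, $I$ is finite and continuous near $0$, with $I(0)=0$. This proves the claim, and also shows that $K=\{I\le\alpha\}$ when $\alpha<\infty$.

In the fixed regime, $Y(0)$ has finite support and mean zero, so $0$ is in the relative interior of $K$. Suppose $\langle u,Y(0)\rangle=0$ almost surely. By stationarity and (2),
$$\langle u,\xi(1+\ell)\rangle=\langle u,x_{b(1)}\rangle .$$
The right side is $\mathcal F_\ell$-measurable, so this martingale difference vanishes. Its variance is $|u|^2$, so $u=0$. Hence $K$ has full dimension.

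*Deviation estimates.* In the short regime, $Y(0)/r$ satisfies a large deviation principle with speed $\ell$ and rate $I$. In the long regime, $L/r\to0$, and (F3) gives
$$\frac1L\ln\mathbb E_be^{L\langle\theta,Y(0)\rangle/r}=\frac\ell L\,\varphi(L\theta/r)+o(1)\longrightarrow\frac{|\theta|^2}{4}.$$
By (F4), the principle then holds with speed $L$ and rate $|y|^2$.

*Part (a).* In the fixed regime the distance is zero. For the other regimes, fix $\eta>0$.

In the short regime, $Y/r$ is bounded, so convergence in probability suffices. Let $F=\{y:\operatorname{dist}(y,K)\ge\eta\}$. If $\alpha<\infty$, then $\inf_FI>\alpha$ and $N=e^{(\alpha+o(1))\ell}$, so a union bound applies. If $\alpha=\infty$, then $\mathbb P(Y(0)/r\in F)$ decays faster than every exponential in $\ell$. Every possible path of length $\ell$ has probability at least $e^{-c\ell}$, so this probability is eventually zero.

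In the long regime, take a grid in $[0,N]$ of spacing $\lceil\delta\ell\rceil$, with $\delta>0$ fixed. It has $O(e^L)$ points. At each point,
$$\mathbb P\big(|Y(t)|\ge(1+\eta)r\big)\le e^{-((1+\eta)^2-o(1))L}.$$
By (F1), the probability that $Y$ moves by $\eta r$ within a given cell is at most $ce^{-\eta^2L/(c\delta)}$. For small $\delta$ this is at most $ce^{-2L}$. Hence $\max_{t\le N}|Y(t)|\le(1+2\eta)r$ with probability tending to one. Applying (F1) on $O(e^L)$ intervals of length $2\ell$ also gives, for $a\ge1$,
$$\mathbb P\Big(\max_{t\le N}|Y(t)|\ge ar\Big)\le c\,e^{L-a^2L/c}.$$
This supplies uniform integrability and proves (a).

*Part (b).* Let $s_K(u)=\max_{y\in K}\langle u,y\rangle$. Fix a unit vector $u$ and a level $a<s_K(u)$. Let $E$ be the event that $\langle u,Y(t)\rangle>ar$ for some $t\le m$. We claim that $\mathbb P_b(E)\to1$.

In the fixed regime, this holds because every possible path of length $\ell$ eventually occurs. In the other regimes, the open half-space $\{\langle u,y\rangle>a\}$ contains a point with $|y|^2<1$ (long) or $I(y)<\alpha$ (short). The large deviation lower bound then gives a $\delta>0$ such that, for large $n$,
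$$\min_{b'}\mathbb P_{b'}\big(\langle u,Y(0)\rangle>ar\big)\ge e^{-(1-\delta)L}.$$
Apply the Markov property at $0,\ell,2\ell,\dots$ and use $m/\ell\ge e^L/L^2$ to obtain
$$\mathbb P_b(E^c)\le\big(1-e^{-(1-\delta)L}\big)^{\lfloor m/\ell\rfloor}\longrightarrow0 .$$

Since $\mathbb E_b|Y(m)|^2\le c\ell\le cr^2$, the Cauchy–Schwarz inequality shows that the threshold rule $\sigma$ for $(u,a)$ satisfies
$$\mathbb E_b\langle u,Y(\sigma)\rangle/r\ge a\,\mathbb P_b(E)-c\,\mathbb P_b(E^c)^{1/2}\longrightarrow a.$$

Let $K_{n,b}$ be the convex hull of the vectors $\mathbb E_bY(\sigma)/r$ over all threshold rules. For each $n$ there are finitely many distinct rules, so this set is compact. We have shown that $\liminf s_{K_{n,b}}(u)\ge s_K(u)$ for each $u$.

By (a) and $\pi_b>0$, the sets $K_{n,b}$ are uniformly bounded. Their support functions are therefore uniformly Lipschitz, and the inequality holds uniformly on the unit sphere. Since $s_K$ is bounded away from zero there, $K_{n,b}\supseteq(1-\epsilon)K$ for all large $n$. ∎

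### C. Proof of Lemma 2

We use a band-limited test function in the manner of Beurling and Selberg. Choose a nonzero Schwartz function $\psi\ge0$ on $H$ whose Fourier transform is supported in $\{|\theta|\le\theta_0\}$. Choose $A$ so large that
$$\phi(w)=(A^2-|w|^2)\psi(w)$$
has positive integral $\hat\phi(0)$. The transform $\hat\phi$ is supported in the same ball. Put
$$U=\ell^{d/2-C}\sum_{1\le t_1,\dots,t_C\le\ell}\phi\Big(z+\sum_jX_j(t_j)\Big).$$
If $U>0$, then some argument of $\phi$ has norm less than $A$. It therefore suffices to bound $\mathbb P(U>0)$ from below.

Let $G_j(\omega)=\ell^{-1}\sum_{t=1}^\ell e^{i\langle\omega,X_j(t)\rangle/\sqrt\ell}$. Fourier inversion gives
$$U=(2\pi)^{-d}\int_H\hat\phi(\omega/\sqrt\ell)\,e^{i\langle\omega,z\rangle/\sqrt\ell}\prod_{j=1}^CG_j(\omega)\,d\omega.\tag{10}$$
On the support of the integrand, the Markov property and (F3) give
$$\mathbb E|G_j(\omega)|^2\le\frac c\ell\sum_{t=0}^{\ell-1}e^{-t|\omega|^2/(4\ell)}\le\frac{c}{1+|\omega|^2}.$$
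By independence and Minkowski's inequality,
$$(\mathbb EU^2)^{1/2}\le c\int_H(1+|\omega|^2)^{-C/2}\,d\omega<\infty,$$
because $C=d+1$.

Now take any sequence with $\ell\to\infty$ and $z/\sqrt\ell\to w$. The central limit theorem gives $\mathbb EG_j(\omega)\to\int_0^1e^{-s|\omega|^2/2}ds$. Dominated convergence in (10) and Fubini's theorem yield
$$\mathbb EU\longrightarrow\hat\phi(0)\int_{[0,1]^C}\gamma_{s_1+\dots+s_C}(w)\,ds>0,$$
where $\gamma_s$ is the density of $W_s$. By compactness, $\mathbb EU$ is bounded away from zero for large $\ell$, uniformly in $z$ and the starting blocks. The inequality $\mathbb P(U>0)\ge(\mathbb EU)^2/\mathbb EU^2$ completes the proof. ∎

### D. Proof of Theorem 1

*Limits of arbitrary policies.* Suppose $\lambda<\infty$, and take any sequence of policies. Put
$$y_n=\frac1{\sqrt{nS}}\sum_vY_v(g_v)=r\sqrt{\frac Sn}\cdot\frac1S\sum_v\frac{Y_v(g_v)}r .$$
The distance to $K$ is a convex function, so Lemma 1(a) gives $\mathbb E\operatorname{dist}(y_n,\lambda K)\to0$. Hence every subsequence has a further subsequence along which
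$$(W^n,\tau_n,y_n)\Rightarrow(W,\tau,y),\qquad\tau\in[1,\kappa],\quad y\in\lambda K .$$
By (1), (2) and (9),
$$\sqrt{nS}\,D\ \Rightarrow\ \frac{\|W_\tau-y\|_1}{\bar Q\tau}\ \ge\ f(\tau,W_\tau),\qquad f(t,w):=\frac{\operatorname{dist}_1(w,\lambda K)}{\bar Qt}.\tag{11}$$

We check that $\tau$ does not anticipate $W$. For $s<t$, Lemma 3 shows that $W^n(t)-W^n(s)$ is orthogonal to every bounded continuous function of $(W^n(\cdot\wedge s),\tau_n\wedge s)$. The $L^2$ bound lets this identity pass to the limit. Thus $W$ is a martingale in the right-continuous filtration generated by $(W(\cdot\wedge s),\tau\wedge s)$. By Lévy's characterization, it is a Brownian motion in this filtration, for which $\tau$ is a stopping time.

*Proof of (3).* For $\lambda<\infty$, (11) and the portmanteau theorem give, along each such subsequence,
$$\limsup\mathbb P\big(D\le\epsilon_n/\sqrt{nS}\big)\le\mathbb P(W_\tau\in\lambda K)\le\Psi.$$
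For $\lambda=\infty$ the upper bound is trivial. Theorem 3 gives the matching lower bound for $\max\mathbb P(D=0)$ when $\lambda>0$, and $\Psi=0$ when $\lambda=0$. This proves (3) and the assertion following it.

*Discretizing the stopping problem.* Take a grid $1=t_0<\dots<t_J=\kappa$ of spacing $\Delta$. Define Lipschitz functions by
$$u_J=f(\kappa,\cdot),\qquad u_j(w)=\min\{f(t_j,w),\ \mathbb Eu_{j+1}(w+W_\Delta)\}.$$
In any filtration for which $W$ is a Brownian motion, $u_j(W_{t_j})$ is a submartingale bounded above by $f(t_j,W_{t_j})$. Rounding a stopping time $\tau$ up to the grid changes its mean cost by $O(\sqrt\Delta)$. Hence
$$\mathbb Ef(\tau,W_\tau)\ge\mathbb Eu_0(W_1)-O(\sqrt\Delta).$$
For $\eta>0$, let $\tau^\eta$ be the first $t_j$ with $f(t_j,W_{t_j})-u_j(W_{t_j})\le\eta$. The submartingale stopped at $\tau^\eta$ is a martingale, so this rule has mean cost at most $\mathbb Eu_0(W_1)+\eta$.

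It follows that $\mathbb Eu_0(W_1)\to\Phi$ as $\Delta\to0$, and that $\mathbb Ef(\tau,W_\tau)\ge\Phi$ in every such filtration.

*Proof of (4).* For $\lambda<\infty$, (11) and Fatou's lemma now give $\liminf\sqrt{nS}\min\mathbb ED\ge\Phi$. For $\lambda=\infty$ this is trivial, since $f=0$ and $\Phi=0$.

For the reverse inequality, choose $\eta>0$ that is not an atom of any $f(t_j,W_{t_j})-u_j(W_{t_j})$. Apply the rule $\tau^\eta$ to $Z/\sqrt{nS}$ at the slots $\min\{\lfloor nt_j\rfloor,N'\}$, and let $T$ be the chosen slot. By Lemma 3 and the continuous mapping theorem,
$$\big(T/n,\ Z(T)/\sqrt{nS}\big)\Rightarrow(\tau^\eta,W_{\tau^\eta}).$$
Run Step 2 with all $S$ vehicles, using a $y\in(1-\epsilon)K$ that minimizes $\|Z(T)-Sry\|_1$. The calculation preceding (8) gives
$$\mathbb E\,|R-(Z(T)-Sry)|^2=O(Sm)=o(nS).$$
Together with (9), this yields
$$\sqrt{nS}\,D\Rightarrow\frac{\operatorname{dist}_1(W_{\tau^\eta},(1-\epsilon)\lambda K)}{\bar Q\tau^\eta}.$$
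The left side is bounded in $L^2$, because $\|Z(T)-Sry\|_1\le\|Z(T)\|_1$, $\mathbb E|Z(T)|^2=O(nS)$ and $\rho\ge nS\min_bQ_b$. The expectations therefore converge. Letting $\epsilon$, $\eta$ and $\Delta$ tend to zero gives $\limsup\sqrt{nS}\min\mathbb ED\le\Phi$. ∎
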